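\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathfrak{R}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fro}[1]{\|#1\|_{F}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Sample Complexity Bound\\ for Learned Kalman Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsiamis, Matni and Pappas proved that a Kalman filter designed from $N$ outputs of an unknown
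stable linear system tracks the true filter with error $\tilde O(1/\sqrt N)$. Their theorem covers
a certainty equivalent filter and a robust filter, both built on a subspace identification
algorithm. We give a short, self-contained proof, identification step included, for the same
algorithm and filters and with the same constants $\C_{ID}$ and $\C_{KF}$. The regression is handled
by one Chernoff bound, the realization by a difference of squares, and the filter by a Neumann
series. The robust filter needs no error analysis of its own, because in the regime of the theorem
it equals the certainty equivalent filter. The resulting bound is slightly sharper than the original
in its logarithmic factors and in its failure probability.
\end{abstract}

\section{Introduction}
The Kalman filter is the optimal predictor for a linear Gaussian system, provided that the model is
known. If the model is fitted to a single output trajectory, some accuracy is lost. \citet{tmp}
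quantified the loss for a pipeline of subspace identification followed by either certainty
equivalent (CE) or robust filter synthesis. Their main result, the end-to-end guarantee, bounds the
root mean square distance between the learned and the true state predictions by
$\C_{ID}\C_{KF}\tilde O(\sqrt{\log(1/\delta)/N})$, where $\C_{ID}$ and $\C_{KF}$ are explicit and
$\delta$ is a confidence parameter.

The proof has many layers. It imports the identification analysis of \citet{tp}, which treats
persistence of excitation, the noise cross term and the truncation bias separately. That analysis
relies in turn on a random matrix bound from \citet{oo}, on an extension of the self-normalized
martingale inequality of \citet{aps}, and on perturbation theorems for low rank factors \citep{tu}
and pseudoinverses \citep{wedin}. The two filters then receive one theorem each, proved through a
lemma on powers of perturbed matrices \citep{mania} and through System Level Synthesis \citep{wym}.

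We prove the end-to-end guarantee without any of these results. The savings come from three
observations:
i) once the regressors are whitened by their \emph{expected} Gram matrix, a single Gaussian estimate
controls excitation, noise and bias together, and it yields exactly the signal-to-noise ratio in
$\C_{ID}$;
ii) the error of the balanced factorization is bounded by the trace of a difference of two squares;
and
iii) the inequality that makes the CE filter stable also makes it the unique solution of the robust
synthesis problem.
From outside we use only textbook facts: the singular value decomposition (SVD), Markov's inequality,
the volume bound for nets, the maximum principle, and the ergodic theorem for stable linear systems.

\textbf{Related work.}
The most streamlined account of the regression step that we know is the tutorial of
\citet{tutorial}. It combines a lower tail bound for the Gram matrix with a self-normalized martingale
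bound. The division into excitation, cross term and bias also appears in \citet{he}, who analyze a
wider family of subspace methods but do not bound the error of the Kalman gain. Recent results on
learning state estimates concern other procedures, such as two-layer autoregressive models
\citep{sattar} and online learning \citep{ye}.

Our tools have clear precedents. Tail bounds for Gaussian quadratic forms are classical
\citep{hw,lm}. They were applied to both the Gram matrix and the cross moments of a stable time series
by \citet{bm} and, closest to our setting, by \citet{ll}, who argue entry by entry and obtain
constants that involve the $\Hinf$ norm of the system. Whitening by the expected Gram matrix is used
for fully observed systems by \citet{jp}; see also \citet{dm}. Lemma~\ref{lem:gauss} combines these
ideas so that the $\Hinf$ norm enters only the required sample size. The factorization inequality in
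Lemma~\ref{lem:real} is known up to constants in low rank matrix recovery \citep{tu,gjz}. The idea
of stacking the two factors and aligning them by a rotation comes from there, and our calculation
condenses those arguments. Finally, \citet{tmp} derive a general form of the error
recursion~\eqref{eq:recursion}, and they remark that the CE filter is optimal for the robust program
whenever it is feasible. We add that it \emph{is} feasible under their own choice of the
regularization parameter.

\textbf{Paper structure.}
Sec.~\ref{sec:form} describes the pipeline. Sec.~\ref{sec:ce} and~\ref{sec:robust} treat the two
filters, Sec.~\ref{sec:main} states the end-to-end theorem, and Sec.~\ref{sec:concl} concludes. The
Appendix contains the complete proofs.

\textbf{Notation.}
We write $X^*$ for the transpose, $X^\dagger$ for the pseudoinverse and $\sigma_n(X)$ for the $n$th
largest singular value. The norm $\norm{\cdot}$ is Euclidean or spectral, and $\fro{\cdot}$ and
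$\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. A matrix $X$ is stable if its
spectral radius $\rho(X)$ is below $1$, and $\RR_X=(zI-X)^{-1}$ is its resolvent. For
$\bm\Phi=\sum_{j\ge0}\Phi_jz^{-j}$ we set $\norm{\bm\Phi}_{\Ht}^2=\sum_j\fro{\Phi_j}^2$ and
$\norm{\bm\Phi}_{\Hinf}=\sup_{|z|=1}\norm{\bm\Phi(z)}$. By Parseval's identity, the $\Ht$ norm of a
product is at most the $\Ht$ norm of either factor times the $\Hinf$ norm of the other.

\section{Problem Formulation}\label{sec:form}
The model, the algorithm and the filters are those of \citet{tmp}. The data come from
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Ke_k,\qquad y_k=Cx_k+e_k,\qquad x_0=0,
\end{equation}
where $x_k\in\R^n$ is the state of the true Kalman filter, $y_k\in\R^m$ is the output, and the $e_k$
are i.i.d.\ $\mathcal N(0,R)$ with $R\succ0$. With $A_K=A-KC$, we also have $x_{k+1}=A_Kx_k+Ky_k$.

\begin{assumption}\label{ass}
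$A$ and $A_K$ are stable, $(A,C)$ is observable, and $(A,K)$ is controllable. The learner knows $n$
but not $A,C,K,R$.
\end{assumption}

\textbf{Identification.}
Fix horizons $p\ge f>n$. Stack $y_k,\dots,y_{k+f-1}$ into a vector $Y_k^+$ and $y_{k-p},\dots,y_{k-1}$
into $Y_k^-$. Let $Y_\pm$ be the matrices with columns $Y_k^\pm$ for $p\le k<N+p$. The algorithm
computes
\[
\hat G=Y_+Y_-^*(Y_-Y_-^*)^{-1},
\]
truncates its SVD to the $n$ leading terms $\hat G_n=\hat U\hat\Sigma\hat V^*$, and sets
$\hat\Ob=\hat U\hat\Sigma^{1/2}$ and $\hat\K=\hat\Sigma^{1/2}\hat V^*$. It returns the first $m$ rows
of $\hat\Ob$ as $\hat C$, the last $m$ columns of $\hat\K$ as $\hat K$, and
$\hat A=(\hat\Ob^u)^\dagger\hat\Ob^l$. The superscripts $u$ and $l$ select the upper and lower
$m(f-1)$ rows. The estimate $\hat R$ may be any positive definite matrix.

The matrix that $\hat G$ estimates is $G=\Ob_f\K_p$, where
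\[
\Ob_\ell=\begin{bmatrix}C^*&(CA)^*&\cdots&(CA^{\ell-1})^*\end{bmatrix}^*,\qquad
\K_\ell=\begin{bmatrix}A_K^{\ell-1}K&\cdots&A_KK&K\end{bmatrix}.
\]
Feedback preserves controllability, so both have rank $n$ for $\ell\ge n$. If $G=U\Sigma V^*$ is a
compact SVD, there is therefore an invertible $S$ with $\Ob_fS=U\Sigma^{1/2}$ and
$S^{-1}\K_p=\Sigma^{1/2}V^*$. For orthogonal $T$, working \emph{in the basis $ST$} means replacing
$(A,C,K,x_k)$ by $(T^*S^{-1}AST,\,CST,\,T^*S^{-1}K,\,T^*S^{-1}x_k)$. This changes neither the outputs
nor $G$.

\textbf{Filters.}
A gain $\bm L=\sum_{j\ge0}L_{j+1}z^{-j}$ defines a filter, started at $\tilde x_0=0$, and its error:
\[
\tilde x_k=\hat A\tilde x_{k-1}+\sum_{j=1}^kL_j(y_{k-j}-\hat C\tilde x_{k-j}),\qquad
\tilde J=\Big(\lim_{\ell\to\infty}\frac1\ell\sum_{k=0}^{\ell}\norm{\tilde x_k-x_k}^2\Big)^{1/2}.
\]
The next two sections specify the CE gain and the robust gain.

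\begin{problem}[End-to-end bound]
For both gains, bound $\tilde J$ in a suitable basis $ST$ with probability at least $1-\delta$, once
$N$ exceeds a polynomial in $\log(1/\delta)$.
\end{problem}

\section{Estimation Guarantees for the Certainty Equivalent Filter}\label{sec:ce}
The CE filter has the static gain $L=(\hat AP\hat C^*+\hat K\hat R)(\hat CP\hat C^*+\hat R)^{-1}$,
where $P$ is the solution of the Riccati equation
\begin{equation}\label{eq:riccati}
P=\hat AP\hat A^*+\hat K\hat R\hat K^*-L(\hat CP\hat C^*+\hat R)L^*
\end{equation}
that makes $\hat A-L\hat C$ stable. Put $\hat A_K=\hat A-\hat K\hat C$ and
\[
M=\begin{bmatrix}A-\hat A-\hat K(C-\hat C)&\ K-\hat K\end{bmatrix},\qquad
\bm\Psi=\begin{bmatrix}\RR_AK\\ I\end{bmatrix}R^{1/2}.
\]
The transfer matrix $\bm\Psi$ maps the white noise $R^{-1/2}e_k$ to $(x_k,e_k)$. The single matrix $M$
controls both the stability and the accuracy of the filter.

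\begin{lemma}[CE filter]\label{lem:ce}
Suppose that, in some basis,
\begin{equation}\label{eq:small}
\norm M\,(1+\norm C)\,\norm{\RR_{A_K}}_{\Hinf}\le1/4 .
\end{equation}
Then $\hat A_K$ is stable, $\norm{\RR_{\hat A_K}}\le\frac43\norm{\RR_{A_K}}$ in both the $\Ht$ and the
$\Hinf$ norm, the CE gain is $\hat K$, and
\[
\tilde J\le\tfrac43\norm M\min\big\{\norm{\RR_{A_K}}_{\Hinf}\norm{\bm\Psi}_{\Ht},\
\norm{\RR_{A_K}}_{\Ht}\norm{\bm\Psi}_{\Hinf}\big\}.
\]
\end{lemma}

The two terms of the minimum will give the two values of $\C_{KF}$.

\section{Estimation Guarantees for the Robust Filter}\label{sec:robust}
Given a regularization parameter $\C$, the robust filter has gain $\bm L=-\bm\Phi_w^{-1}\bm\Phi_v$,
where the stable, strictly proper, real rational transfer matrices $\bm\Phi_w,\bm\Phi_v$ solve
\begin{equation}\label{eq:sls}
\min\ \norm{\bm\Phi_w\hat K+\bm\Phi_v}_{\Ht}\quad\text{s.t.}\quad
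\norm{[\bm\Phi_w\ \ \bm\Phi_v]}_{\Ht}\le\C,\quad \bm\Phi_w(zI-\hat A)-\bm\Phi_v\hat C=I .
\end{equation}
The guarantee of \citet{tmp} for this filter assumes
\begin{equation}\label{eq:reg}
\C\ge2(1+\norm K)\norm{\RR_{A_K}}_{\Ht}.
\end{equation}

\begin{lemma}[The filters coincide]\label{lem:robust}
Under~\eqref{eq:small} and~\eqref{eq:reg}, program~\eqref{eq:sls} has a unique solution, and its gain
is $\bm L=\hat K$.
\end{lemma}

\section{End-to-End Sample Complexity}\label{sec:main}
Let $\T_\ell$ be the lower triangular block Toeplitz matrix whose first block column consists of
$I,CK,\dots,CA^{\ell-2}K$. Let $\Gamma=\sum_{j\ge0}A^jKRK^*(A^*)^j$ be the stationary state covariance,
and put
\begin{gather*}
\Sigma_{E,\ell}=\T_\ell(I_\ell\otimes R)\T_\ell^*,\qquad
\sigma_E=\sigma_{\min}(\Sigma_{E,p}),\qquad \sigma_o=\sigma_n(\Ob_{f-1}S),\\
\nu=\sqrt{f\norm{\Sigma_{E,f}}},\qquad h=\sup_\ell\norm{\Sigma_{E,\ell}}^{1/2},\qquad
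b=\sqrt N\,\norm{\Ob_fA_K^p\Gamma^{1/2}}.
\end{gather*}
Here $\nu$ measures the regression noise, $h$ the gain from innovations to outputs, and $b$ the bias
caused by the finite past. With $\tau(A_K,\rho)=\sup_{j\ge0}\norm{A_K^j}\rho^{-j}$, the constants of
\citet{tmp} are
\[
\C_{ID}=\sqrt{\frac{\norm{\Sigma_{E,f}}}{\sigma_E}}\,\frac{\sqrt{fmpn}}{\sigma_o\sqrt{\sigma_n(G)}},
\qquad
\C_{KF}=(1+\norm K)\cdot
\begin{cases}
\displaystyle\inf_{\rho(A_K)<\rho<1}\frac{\tau(A_K,\rho)}{1-\rho}\,\norm{\bm\Psi}_{\Ht}&\text{(CE)},\\[3mm]
\norm{\RR_{A_K}}_{\Ht}\norm{\bm\Psi}_{\Hinf}&\text{(robust)}.
\end{cases}
\]
The filters operate in the basis $ST$. Accordingly, $\tau$ and the norms of $A,C,K,\RR_{A_K},\bm\Psi$
are taken in that basis, both here and in~\eqref{eq:reg}. They do not depend on $T$.

\begin{theorem}[End-to-end guarantee]\label{thm:main}
Let Assumption~\ref{ass} hold. Fix $\delta\in(0,1)$, $\rho\in(\rho(A_K),1)$ and
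$\beta\ge1/(2\log(1/\rho))$. Let $p=\lceil\beta\log N\rceil\ge f>n$, and let $\C$
satisfy~\eqref{eq:reg}. There is a constant $c_0$, depending only on system~\eqref{eq:sys} and $\rho$,
such that for
\[
N\ge c_0(1+\beta)^4\log^2(2/\delta)
\]
the following holds with probability at least $1-\delta$. The CE and robust filters exist and are
equal, and in the basis $ST$, for some orthogonal $T$,
\begin{equation}\label{eq:main}
\tilde J\le214\,\kappa\,\C_{ID}\,\C_{KF}\sqrt{\frac1N\Big(5+\frac{\log(2/\delta)}{mp}\Big)}
\end{equation}
for either value of $\C_{KF}$. The factor $\kappa=(1+\norm A+\sigma_o)(1+b/\nu)$ is at most $c_0$.
\end{theorem}

This contains the formal end-to-end theorem of \citet{tmp}. Their success probability is
$1-6\delta-\delta_N$ for a certain $\delta_N>0$, so only $\delta<1/6$ matters. In that range the square
root in~\eqref{eq:main} is at most $\sqrt{7\log(1/\delta)/N}$, which gives their bound
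$\C_{ID}\C_{KF}\tilde O(\sqrt{\log(1/\delta)/N})$. Their $\tilde O$ suppresses logarithms and further
system parameters. In~\eqref{eq:main} no logarithm is suppressed, and the further parameters are
displayed in $\kappa$.

As in the original theorem, the polynomial that bounds $N$ from below has system dependent
coefficients; explicit conditions are given in~\eqref{eq:burn}. The proof also bounds $\norm S$ and
$\norm{S^{-1}}$ uniformly in $f$ and $p$. Hence expressing $\tilde J$ or $\C_{KF}$ in the original
basis costs only a constant factor.

\section{Conclusions \& Future work}\label{sec:concl}
The end-to-end guarantee follows from one concentration inequality and a few matrix identities. The
argument has two limits, both outside the scope of that theorem. It needs $h<\infty$, so it does not
recover the identification bounds of \citet{tp} for $\rho(A)=1$. It is also silent about the robust
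filter when~\eqref{eq:small} fails, where the separate robust filter theorem of \citet{tmp} may still
apply. By Lemma~\ref{lem:robust}, any advantage of robust synthesis must come from that regime or from
a value of $\C$ below~\eqref{eq:reg}. It would be interesting to quantify that advantage.

\appendix

\section{Proofs for the two filters}

\subsection*{Proof of Lemma~\ref{lem:ce}}
Let $\Delta=A_K-\hat A_K$, and note that
$\Delta=M\left[\begin{smallmatrix}I\\-C\end{smallmatrix}\right]$. By~\eqref{eq:small} and the maximum
principle, $\norm{\Delta\RR_{A_K}(z)}\le1/4$ for all $|z|\ge1$. Hence
$zI-\hat A_K=(I+\Delta\RR_{A_K}(z))(zI-A_K)$ is invertible there, so $\hat A_K$ is stable, and
\[
\RR_{\hat A_K}=\RR_{A_K}(I+\Delta\RR_{A_K})^{-1},\qquad\norm{(I+\Delta\RR_{A_K})^{-1}}_{\Hinf}\le4/3 .
\]
This gives both resolvent bounds. The pair $P=0$, $L=\hat K$ solves~\eqref{eq:riccati} and is
stabilizing, so the CE filter is $\tilde x_{k+1}=\hat A_K\tilde x_k+\hat K(Cx_k+e_k)$. Subtracting this
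from~\eqref{eq:sys} gives
\begin{equation}\label{eq:recursion}
x_{k+1}-\tilde x_{k+1}=\hat A_K(x_k-\tilde x_k)+M\begin{bmatrix}x_k\\e_k\end{bmatrix}.
\end{equation}
The error is thus the output of the stable system $\RR_{\hat A_K}M\bm\Psi$ driven by white noise, and
by the ergodic theorem $\tilde J=\norm{\RR_{\hat A_K}M\bm\Psi}_{\Ht}$ almost surely. (If the filter runs
on the training trajectory, condition on the finitely many innovations used for training; they only add
a transient.) The product rule for the $\Ht$ norm finishes the proof. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:robust}}
The objective of~\eqref{eq:sls} is zero exactly when $\bm\Phi_v=-\bm\Phi_w\hat K$, and then the affine
constraint reads $\bm\Phi_w(zI-\hat A_K)=I$. So $(\RR_{\hat A_K},-\RR_{\hat A_K}\hat K)$ is the only
pair of zero cost that satisfies the affine constraint. Its gain is $\hat K$, and it remains to check
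that it is feasible. It is strictly proper, and it is stable by Lemma~\ref{lem:ce}. The mean of
$z\RR_{A_K}(z)$ over the unit circle is $I$, so
\begin{equation}\label{eq:one}
\norm{\RR_{A_K}}_{\Hinf}\ge1 .
\end{equation}
Hence $\norm{K-\hat K}\le\norm M\le1/4$, and the $\Ht$ norm of the pair is at most
\[
(1+\norm{\hat K})\norm{\RR_{\hat A_K}}_{\Ht}\le\tfrac54\cdot\tfrac43\,(1+\norm K)\norm{\RR_{A_K}}_{\Ht}\le\C.
\tag*{$\blacksquare$}
\]

\section{Identification analysis}

\subsection{Regression step}
For a random matrix $W$, define
\[
s(W)=\sup_{\norm u=\norm w=1}\big(\E(u^*Ww)^2\big)^{1/2}.
\]
This is a seminorm, and $s(DW)\le\norm D\,s(W)$ for deterministic $D$. The next lemma is the only tail
bound in the paper. It allows any dependence between the two matrices and between their columns.

\begin{lemma}[Gaussian products]\label{lem:gauss}
Let $W,Z$ be centered, jointly Gaussian matrices with $N$ columns and at most $d$ rows each, and let
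$t>0$. If $\E ZZ^*=I$ and $s(Z)\sqrt t\le1/4$, then with probability at least $1-81^de^{-t}$,
\[
\norm{WZ^*-\E WZ^*}\le6\,s(W)\sqrt t .
\]
\end{lemma}

\begin{proof}
We may assume $s(W)>0$. Fix unit vectors $u,v$, and write $W^*u=P_1g$ and $Z^*v=P_2g$ with $g$ a
standard Gaussian vector. Then $\norm{P_1}\le s(W)$, $\norm{P_2}\le s(Z)$ and
$\fro{P_2}^2=\E\norm{Z^*v}^2=1$. So $u^*WZ^*v=g^*Qg$, where $Q$, the symmetric part of $P_1^*P_2$,
satisfies
\[
\fro Q\le s(W),\qquad\norm Q\le s(W)s(Z).
\]
Take $\theta=\sqrt t/s(W)$. The eigenvalues $\lambda_i$ of $\theta Q$ then obey $|\lambda_i|\le1/4$ and
$\sum_i\lambda_i^2\le t$. Diagonalizing $Q$ and expanding the logarithm,
\[
\log\E e^{\theta(g^*Qg-\tr Q)}=\sum_i\Big(-\lambda_i-\tfrac12\log(1-2\lambda_i)\Big)
\le\sum_i\frac{\lambda_i^2}{1-2|\lambda_i|}\le2t .
\]
By Markov's inequality, $u^*(WZ^*-\E WZ^*)v$ exceeds $3t/\theta=3s(W)\sqrt t$ with probability at most
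$e^{-t}$. Now take a union bound over $u$ and $v$ in $1/4$-nets of the two unit spheres, of size at most
$9^d$ each. Moving the leading singular vectors of a matrix to their nearest net points loses at most
half of its norm, and the claim follows.
\end{proof}

\begin{lemma}[Regression]\label{lem:regr}
Let $t=5mp+\log(2/\delta)$. If $N\ge144\,p\,t\,h^2/\sigma_E$, then with probability at least $1-\delta$,
\[
\norm{\hat G-G}\le14(\nu+b)\sqrt{\frac{t}{N\sigma_E}} .
\]
\end{lemma}

\begin{proof}
Stack the innovations into $E_k^\pm$ in the same way as the outputs. Iterating~\eqref{eq:sys} gives
\[
Y_k^-=\Ob_px_{k-p}+\T_pE_k^-,\qquad Y_k^+=\Ob_fx_k+\T_fE_k^+,\qquad x_k=\K_pY_k^-+A_K^px_{k-p}.
\]
The two terms of $Y_k^-$ are independent, so $\Lambda=\E Y_-Y_-^*\succeq N\sigma_EI$. Put
$Z=\Lambda^{-1/2}Y_-$, so that $\E ZZ^*=I$. The residual $\Xi=Y_+-GY_-$ equals $H+B$, where $H$ has
columns $\T_fE_k^+$ and $B$ has columns $\Ob_fA_K^px_{k-p}$. We need three second moment estimates, in
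which $u,w$ are unit vectors.
\begin{itemize}
\item Since $x_0=0$, the vector $(y_0,\dots,y_{\ell-1})$ has covariance
$\Sigma_{E,\ell}\preceq h^2I$. Split $u$ into $p$ blocks $u_j\in\R^m$. The $j$th block row of $Y_-$
contributes to $u^*Y_-w$ a linear form in the outputs whose coefficient vector has norm $\norm{u_j}$.
As $\sum_j\norm{u_j}\le\sqrt p$, we get $s(Y_-)\le h\sqrt p$. Hence
$s(Z)\sqrt t\le h\sqrt{pt/(N\sigma_E)}\le1/12$.
\item Split $w$ into $f$ parts $w_j$ according to the column index modulo $f$. Columns of $H$ in the
same class are independent with covariance $\Sigma_{E,f}$, so
$\E(u^*Hw_j)^2\le\norm{\Sigma_{E,f}}\norm{w_j}^2$. As $\sum_j\norm{w_j}\le\sqrt f$, we get
$s(H)\le\nu$. Also $\E HZ^*=0$, because $E_k^+$ is independent of $Y_k^-$.
\item Since $\E x_kx_k^*\preceq\Gamma$, we have $\E\norm{B^*u}^2\le b^2$. The Cauchy--Schwarz
inequality gives $s(B)\le b$ and $\norm{\E BZ^*}\le b$.
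\end{itemize}
Apply Lemma~\ref{lem:gauss} with $d=mp$, once to $W=Z$ and once to $W=\Xi$. Outside an event of
probability at most $2\cdot81^{mp}e^{-t}\le\delta$,
\[
\norm{ZZ^*-I}\le1/2,\qquad\norm{\Xi Z^*}\le b+6(\nu+b)\sqrt t\le7(\nu+b)\sqrt t .
\]
Substitute these bounds into $\hat G-G=\Xi Z^*(ZZ^*)^{-1}\Lambda^{-1/2}$.
\end{proof}

\subsection{Realization step}

\begin{lemma}[Realization]\label{lem:real}
Let $r=\sqrt{32n/\sigma_n(G)}\,\norm{\hat G-G}$. There is an orthogonal $T$ such that, in the basis
$ST$, $\norm{\hat\Ob-\Ob_f}\le r$ and $\norm{\hat\K-\K_p}\le r$. If $r\le\min\{1,\sigma_o/2\}$, then in
the same basis
\begin{equation}\label{eq:M}
\norm M\le2(1+\norm K)(1+\norm A+\sigma_o)\,r/\sigma_o .
\end{equation}
\end{lemma}

\begin{proof}
Start in the basis $S$, and stack the factors as
$X=\left[\begin{smallmatrix}\Ob_f\\ \K_p^*\end{smallmatrix}\right]$ and
$\hat X=\left[\begin{smallmatrix}\hat\Ob\\ \hat\K^*\end{smallmatrix}\right]$.
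Take a polar decomposition $X^*\hat X=T\Pi$, with $T$ orthogonal and $\Pi\succeq0$. Passing to the basis
$ST$ replaces $X$ by $XT$, after which $X^*\hat X=\Pi$. Put
$\Omega=X^*X+\hat X^*\hat X=2T^*\Sigma T+2\hat\Sigma$. Then
\[
\fro\Omega^2\le8\fro G^2+8\fro{\hat G_n}^2,\qquad
\fro\Pi^2=\fro{\Ob_f^*\hat\Ob+\K_p\hat\K^*}^2\ge4\langle\Ob_f^*\hat\Ob,\K_p\hat\K^*\rangle
=4\langle G,\hat G_n\rangle .
\]
Since $\Omega-2\Pi=(\hat X-X)^*(\hat X-X)$ and $\Omega+2\Pi\succeq2\sigma_n(G)I$,
\[
2\sigma_n(G)\fro{\hat X-X}^2\le\tr\big[(\Omega-2\Pi)(\Omega+2\Pi)\big]
=\fro\Omega^2-4\fro\Pi^2\le8\fro{\hat G_n-G}^2 .
\]
The matrix $\hat G_n-G$ has rank at most $2n$. Its spectral norm is at most $2\norm{\hat G-G}$, because
$\hat G_n$ is a best rank $n$ approximation of $\hat G$. Thus
$\fro{\hat G_n-G}^2\le8n\norm{\hat G-G}^2$ and $\fro{\hat X-X}\le r$, which proves the first claim. In
particular, $\norm{\hat C-C}\le r$ and $\norm{\hat K-K}\le r$.

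Now let $r\le\min\{1,\sigma_o/2\}$. Then $\sigma_n(\hat\Ob^u)\ge\sigma_o-r\ge\sigma_o/2$, so
$(\hat\Ob^u)^\dagger\hat\Ob^u=I$. Using $\Ob_f^l=\Ob_f^uA$,
\[
\hat A-A=(\hat\Ob^u)^\dagger\big[(\hat\Ob^l-\Ob_f^l)-(\hat\Ob^u-\Ob_f^u)A\big],
\qquad\text{so}\qquad\norm{\hat A-A}\le2(1+\norm A)\,r/\sigma_o .
\]
Finally, $\norm M\le\norm{\hat A-A}+(\norm{\hat K}+1)r$ and $\norm{\hat K}+1\le2(1+\norm K)$, which
gives~\eqref{eq:M}.
\end{proof}

\section{Proof of the end-to-end result}

\textbf{Step a: the bound.}
Let $t=5mp+\log(2/\delta)$ and $\mu=160\,\kappa(1+\norm K)\,\C_{ID}\sqrt{t/(mpN)}$. Suppose that
\begin{equation}\label{eq:burn}
N\ge144\,p\,t\,h^2/\sigma_E\qquad\text{and}\qquad\mu\,(1+\norm C)\norm{\RR_{A_K}}_{\Hinf}\le1/4 .
\end{equation}
On the event of Lemma~\ref{lem:regr}, the right side of~\eqref{eq:M} is at most
\[
28\sqrt{32}\;\kappa(1+\norm K)\,\frac{\nu}{\sigma_o}\sqrt{\frac{nt}{\sigma_n(G)\,\sigma_EN}}\le\mu .
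\]
By~\eqref{eq:one} and~\eqref{eq:burn} we have $\mu\le1/4$. Hence $(1+\sigma_o)r/\sigma_o\le1/8$, and so
$r\le\min\{1,\sigma_o/2\}$. Lemma~\ref{lem:real} now gives $\norm M\le\mu$, and~\eqref{eq:small} holds
in the basis $ST$. By Lemmas~\ref{lem:ce} and~\ref{lem:robust}, both filters have gain $\hat K$. For
every $\rho'\in(\rho(A_K),1)$ we have
$\norm{\RR_{A_K}}_{\Hinf}\le\sum_j\norm{A_K^j}\le\tau(A_K,\rho')/(1-\rho')$. Lemma~\ref{lem:ce}
therefore yields $\tilde J\le\frac43\mu\,\C_{KF}/(1+\norm K)$ for either value of $\C_{KF}$, which
implies~\eqref{eq:main}.

\medskip\noindent\textbf{Step b: the sample size.}
It remains to verify~\eqref{eq:burn} and to bound $\kappa$. Call a quantity \emph{bounded} if it has an
upper bound that depends only on the system and $\rho$, and not on $f,p,\beta,N,\delta$.

Work in the original basis. By stability, $\norm{\Ob_f}$, $\norm{\K_p}$ and $\norm G$ are bounded. Since
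$\Ob_{f-1}$ and $\K_p$ contain $\Ob_n$ and $\K_n$ as submatrices,
\[
\sigma_n(G)\ge\sigma_n(\Ob_n)\sigma_n(\K_n),\quad
\norm S\le\frac{\norm G^{1/2}}{\sigma_n(\Ob_n)},\quad
\norm{S^{-1}}\le\frac{\norm G^{1/2}}{\sigma_n(\K_n)},\quad
\frac{\sigma_n(\Ob_n)}{\norm{S^{-1}}}\le\sigma_o\le\norm G^{1/2}.
\]
So the norms of $A,C,K,\RR_{A_K}$ in the basis $ST$ are bounded as well. Next, $\T_\ell^{-1}$ is the
Toeplitz matrix of the inverse system $x_{k+1}=A_Kx_k+Ky_k$, $e_k=y_k-Cx_k$. Summing over block
diagonals gives $\norm{\T_\ell}\le1+\sum_j\norm{CA^jK}$ and
$\norm{\T_\ell^{-1}}\le1+\sum_j\norm{CA_K^jK}$, so $h$ and $1/\sigma_E$ are bounded. Lastly,
$\nu^2\ge\norm R$, and the choice of $\beta$ gives
$\norm{A_K^p}\le\tau(A_K,\rho)\rho^p\le\tau(A_K,\rho)/\sqrt N$. Hence $b$ and $\kappa$ are bounded.

Since $\C_{ID}^2/(mp)$ is a bounded multiple of $f\le p$, both conditions in~\eqref{eq:burn} hold once
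$N$ exceeds a bounded multiple of $pt$. It is therefore enough that $N\ge c\,p^2\log(2/\delta)$ for a
suitable bounded $c$. As $p\le1+\beta\log N\le2(1+\beta)N^{1/4}$, this holds whenever
$N\ge16c^2(1+\beta)^4\log^2(2/\delta)$. This proves Theorem~\ref{thm:main}. \hfill$\blacksquare$

\end{document}
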